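\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\AR}{\forall\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}

\title{\bf Sign Herdability of Linear Time-Invariant Systems Is
$\AR$-Complete, Even on Multi-Leader Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

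\begin{abstract}
A signed leader/follower network is sign herdable if its state can be driven
into the interior of the positive orthant whatever the magnitudes of its
weights. We prove that deciding this property is complete for the universal
theory of the reals, and hence coNP-hard. This holds for undirected trees of
maximum degree four with an unrestricted number of leaders, both without
self-loops and with a negative self-loop at every node. It also holds for
loopless, structurally balanced, acyclic directed graphs with a single leader.
In contrast, for networks with a single leader and a negative self-loop at every
node we give a complete characterisation, valid for all topologies and testable
in linear time: every node is reachable from the leader, and the arcs from each
distance layer to the next have a common sign.
\end{abstract}

\section{Introduction}

In social and biological networks one often knows who influences whom, and
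whether the influence is friendly or antagonistic, but not how strong it is. This
has motivated a long search for control properties that can be read from the
graph alone. For controllability the search has been successful: whether all
systems with a given zero pattern are controllable can be decided in polynomial
time by simple graph rules \cite{MY,MZC,TD}. In many applications, however, one
only needs to bring all the state variables above a positive threshold. This
weaker property, called herdability, was introduced by Ruf, Egerstedt and Shamma
\cite{RES18,RES19}. They call a network \emph{sign herdable} if every system with
its sign pattern is herdable, and they ask which networks have this property.

The answers available so far are partial. In \cite{RES18,RES19} sufficient
conditions are derived from the signs of walks, and directed out-branchings are
characterised. Conditions for herdability based on walks and on graph partitions
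are given in \cite{SCK,SK}, and leader selection in structurally balanced networks
is studied in \cite{MSGK}. De Pasquale and Valcher \cite{DPV} give sufficient
conditions for structurally and clustering balanced graphs. For undirected trees
with one leader, they settle the case of depth at most two, and prove that at any
depth it suffices that the edges between each pair of consecutive distance layers
share a sign. They conclude by proposing the search for conditions that depend on
the signs alone, for special topologies. In \cite{PT} a different question is
addressed, namely whether \emph{some} choice of the weights is herdable. It is
noted in \cite{RES19} that certain tests based on sign solvability involve a hard
problem, but to our knowledge the complexity of sign herdability itself has not
been determined.

In this paper we determine it, and we identify a large class of networks for which
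a complete graph criterion exists. Call a network \emph{damped} if every node has
a negative self-loop, and \emph{loopless} if no node has a self-loop. We prove the
following results.
\begin{itemize}
\item For damped networks with a single leader, directed or undirected and of
arbitrary topology, the layer condition of \cite{DPV}, together with reachability
from the leader, is necessary and sufficient (Theorem~\ref{thm:layers}).
\item Without damping, the single-leader problem is complete for the universal
theory of the reals, $\AR$. This is already so for structurally balanced acyclic
directed graphs with one negative arc (Theorem~\ref{thm:dag}).
\item With an unrestricted number of leaders, the problem is $\AR$-complete for
undirected trees of maximum degree four, damped or loopless
(Theorem~\ref{thm:trees}).
\end{itemize}
The last statement is our main result. It shows that, unless
$\mathrm{P}=\mathrm{NP}$, no efficiently testable graph condition characterises
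sign herdability, even on trees. The proof stores the unknowns of an arbitrary
polynomial system in the uncontrollable eigenvalues, which are shared by distant
parts of the tree.

In detail, Section~\ref{s2} introduces the notation and the complexity classes.
Section~\ref{s3} deals with networks with a single leader, and Section~\ref{s4}
with undirected trees. Section~\ref{s5} lists the cases that remain open, and the
Appendix collects the technical lemmas.

Several ingredients come from earlier work. The sufficiency part of
Theorem~\ref{thm:layers} is the triangularity argument of \cite{DPV,RES19}. Its
necessity part adapts the decoupling equation of singular perturbation theory
\cite{KKO}. Theorem~\ref{thm:dag} encodes arithmetic by incidences, in the manner
of von Staudt and Mn\"ev \cite{Mnev}, and is close in spirit to a result on trace
equivalence of Markov decision processes \cite{KT}. Barioli and Fallat \cite{BF}
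discovered that eigenvalue coincidences in a tree can force a linear relation
among the eigenvalues. Fallat et al.\ \cite{Fetal} obtained nonlinear relations
from coincidences in nested subpaths. The relations in Lemma~\ref{lem:relation}
arise by that mechanism, and the linear one is that of \cite{BF}. Here we show how
edge signs can enforce such relations on any chosen members of an arbitrarily long
list of eigenvalues.

\section{Preliminaries and definition of sign herdability}\label{s2}

The symbol $[k,n]$ denotes the set $\{k,\dots,n\}$, and $\be_i$ is the $i$-th
canonical vector. We write $\mathbf v\ge0$ if all entries of $\mathbf v$ are
nonnegative, and $\mathbf v\gg0$ if they are all positive. The submatrix of $A$
with rows in $X$ and columns in $Y$ is $A[X,Y]$, and $A[X]:=A[X,X]$. The graph
$\mathcal G(A)$ of $A\in\R^{n\times n}$ has an arc from $j$ to $i$, of weight
$[A]_{ij}$, whenever $[A]_{ij}\neq0$. A signed graph is \emph{structurally
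balanced} if its nodes split into two clusters so that the arcs inside a cluster
are positive and those between the clusters are negative.

A \emph{network} is a signed graph on $[1,n]$ together with a set $\cL$ of
\emph{leaders}. The other nodes are the \emph{followers}. The input matrix $B$ has
columns $\be_\ell$, $\ell\in\cL$. A \emph{realisation} is a matrix $A$ whose graph
has exactly the prescribed arcs and signs. Realisations of an undirected network
are required to be symmetric.

\begin{definition}[\cite{RES19}]
The pair $(A,B)$ is \emph{herdable} if, for every initial state and every $h>0$,
some input brings all entries of the state of
$\dot{\mathbf x}=A\mathbf x+B\mathbf u$ to values at least $h$ at some finite time.
A network is \emph{sign herdable} if $(A,B)$ is herdable for all its realisations
$A$.
\end{definition}

A pair is herdable if and only if the image of $[B\ AB\ \cdots\ A^{n-1}B]$ contains
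a vector $\mathbf v\gg0$ \cite[Corollary~1]{RES19}. By Gordan's theorem, a subspace
contains no such vector exactly when it is orthogonal to a nonzero nonnegative
vector. This gives the following test, also used in \cite{PT}.

\begin{proposition}\label{prop:obstruction}
The pair $(A,B)$ is not herdable if and only if it has an \emph{obstruction},
namely a vector $\by\ge0$, $\by\ne0$, such that $\by^\top A^kB=0$ for all $k\ge0$.
\end{proposition}

Replacing $A$ with $A-cI$ does not change the obstructions. Hence \emph{for a damped
network we may, and shall, let the diagonal entries of a realisation be arbitrary
real numbers}.

The class $\ER$ consists of the problems that reduce in polynomial time to deciding
whether a system of polynomial equations and inequalities with integer coefficients
has a real solution. The class $\AR$ consists of their complements. One has
$\mathrm{NP}\subseteq\ER$, and solvability of a system of equations of degree at
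most two is $\ER$-complete; see \cite{SCM,SS}.

Sign herdability belongs to $\AR$. Indeed, by Proposition~\ref{prop:obstruction} and
the Cayley--Hamilton theorem, it fails exactly when there exist a realisation $A$
and vectors $\by_0,\dots,\by_{n-1}$ with $\by_0\ge0$, $\mathbf 1^\top\by_0=1$,
$\by_{k+1}=A^\top\by_k$ and $B^\top\by_k=0$. So only hardness has to be proved
below. Both reductions start from a \emph{positive system}, by which we mean a
nonempty list of equations of the forms
\begin{equation}\label{eq:positive}
x+y=z,\qquad xy=zu,
\end{equation}
in positive real unknowns, which may be repeated within an equation. Deciding
whether a positive system is solvable is $\ER$-hard (Lemma~\ref{lem:positive} in
the Appendix).

\section{Sign herdability of networks with a single leader}\label{s3}

In this section $\cL=\{1\}$ and $B=\be_1$. Let $\cF_d$ be the set of nodes at
distance $d$ from the leader, so that $\cF_0=\{1\}$. We first consider damped
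networks.

\begin{theorem}\label{thm:layers}
A damped network with a single leader, directed or undirected, is sign herdable if
and only if
\begin{itemize}
\item[i)] every node can be reached from the leader;
\item[ii)] for every $d\ge0$, the arcs from $\cF_d$ to $\cF_{d+1}$ have a common
sign.
\end{itemize}
These conditions can be tested in linear time by breadth-first search.
\end{theorem}

\begin{proof}
If a node $v$ cannot be reached, then $\be_v$ is an obstruction. So assume i), and
set
\begin{equation}\label{eq:b}
\bb_0:=1,\qquad \bb_{k+1}:=A[\cF_{k+1},\cF_k]\,\bb_k .
\end{equation}
The vector $A^k\be_1$ equals $\bb_k$ on $\cF_k$ and vanishes on all later layers.

Suppose that ii) holds. Then each $\bb_k$ is strictly positive or strictly negative.
Given $\by\ge0$, $\by\neq0$, let $\cF_k$ be the first layer on which $\by$ is
nonzero. Then $\by^\top A^k\be_1\ne0$, so $\by$ is not an obstruction.

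Conversely, let $d$ be the first index for which ii) fails. For all weights, each of
$\bb_0,\dots,\bb_d$ is strictly positive or strictly negative. If $\cF_{d+1}$ is a
single node, this node receives arcs of both signs from $\cF_d$, and we choose their
weights so that $\bb_{d+1}=0$. Otherwise, since every node of $\cF_{d+1}$ receives
an arc from $\cF_d$, there are a positive arc and a negative arc from $\cF_d$ to two
\emph{distinct} nodes of $\cF_{d+1}$. By giving these arcs large magnitudes we make
$\bb_{d+1}$ have entries of both signs. In both cases, Lemma~\ref{lem:diagonal} in
the Appendix provides a diagonal for which $(A,\be_1)$ is not herdable. Choosing the
diagonal preserves symmetry, so undirected networks are covered as well.
\end{proof}

\begin{example}
Consider the undirected path with edges $\{1,2\}$, $\{1,3\}$, $\{3,4\}$, of which
only $\{1,3\}$ is negative. Condition ii) fails for $d=0$. With edge weights $\pm1$
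and diagonal $(-1,-1,-2,-2)$, the eigenvector $(0,1,1,1)^\top$ is an obstruction.
On the other hand, the loopless version of this network is sign herdable by
\cite[Proposition~11]{DPV}. So damping cannot be dropped from
Theorem~\ref{thm:layers}.
\end{example}

For directed graphs, dropping it makes the problem as hard as the general one.

\begin{theorem}\label{thm:dag}
Deciding sign herdability is $\AR$-complete for loopless, acyclic, structurally
balanced directed networks with a single leader and exactly one negative arc.
\end{theorem}

\begin{proof}
We first express a positive system geometrically. A \emph{point} is an unknown
nonnegative vector of $\R^3$ with a prescribed nonempty support. It is
\emph{interior} if its support is $[1,3]$, and then it is a positive multiple of a
unique vector $(1,\xi,\eta)$. A \emph{relation} $(P;Q,R)$ requires the interior
point $P$ to be a combination of $Q$ and $R$ with positive coefficients. In all our
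relations the supports of $Q$ and $R$ cover $[1,3]$.

Take points $E_1,E_2,E_3$ with supports $\{1\},\{2\},\{3\}$. Let
$\{i,j,k\}=[1,3]$, and let $R$ be a new point with support $\{i,j\}$. The relations
$(P;R,E_k)$ and $(P';R,E_k)$ can be met exactly when the ratio of the $i$-th to the
$j$-th coordinate is the same for $P$ and $P'$. So we can require two interior
points to have the same $\xi$, the same $\eta$, or the same $\xi/\eta$.

Represent each unknown by the coordinate $\xi$ of an interior point. For $xy=zu$,
introduce interior points constrained to be proportional to
\[
(1,x,\eta),\quad(1,u,\eta),\quad(1,z,\eta'),\quad(1,y,\eta'),
\]
and require $x/\eta=z/\eta'$ and $u/\eta=y/\eta'$. Suitable $\eta,\eta'$ exist if
and only if $xy=zu$. For $x+y=z$, introduce interior points $P,P',P''$ constrained
to be proportional to $(1,x,\eta)$, $(1,y,\eta)$, $(1,z,\eta)$, and points $R,R'$
with supports $\{1,2\}$, $\{2,3\}$. The relations $(P;R,E_3)$ and $(P';R',E_1)$ make
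$R$ and $R'$ proportional to $(1,x,0)$ and $(0,y,\eta)$. Then $(P'';R,R')$ holds if
and only if $x+y=z$. Altogether we obtain relations $(P_r;Q_r,R_r)$, $r\in[1,M]$,
that can be met if and only if the positive system is solvable.

We now build the network. It has a leader, one node for each point, and four nodes
$a,b,a^*,b^*$. They are joined by the following directed paths, whose inner nodes
are all new:
\begin{itemize}
\item from the leader to each point, one path of length $s$ for each $s$ in its
support;
\item for each $r$, paths of length $3r$ from $P_r$ to $a$, from $Q_r$ to $b$, and
from $R_r$ to $b$;
\item paths of length $3M+3$ from $a$ to $a^*$ and from $b$ to $b^*$.
\end{itemize}
The arc entering $b^*$ is negative and all other arcs are positive. The network is
acyclic, has polynomial size, and is structurally balanced, with $\{b^*\}$ as one
cluster.

For a realisation $A$, set $p_v(t):=\sum_k[A^k\be_1]_v\,t^k$. An obstruction is a
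nontrivial identity $\sum_v[\by]_v\,p_v=0$ with $\by\ge0$. Each $p_v$ is a nonzero
polynomial, whose lowest exponent is the distance of $v$ from the leader. Its
coefficients are nonnegative if $v\ne b^*$, and nonpositive if $v=b^*$. The nodes
$a^*$ and $b^*$ are at distance $3M+7$, and all other nodes are closer. So an
obstruction is supported on $\{a^*,b^*\}$, and one exists if and only if $p_a$ is a
positive multiple of $p_b$.

For a point $P$, the coefficients of $t,t^2,t^3$ in $p_P$ form an arbitrary
nonnegative vector with the prescribed support. Moreover,
\[
p_a=\sum_r t^{3r}\gamma_r\,p_{P_r},\qquad
p_b=\sum_r t^{3r}(\gamma_r'\,p_{Q_r}+\gamma_r''\,p_{R_r}),
\]
where the path weights $\gamma_r,\gamma_r',\gamma_r''$ are arbitrary positive
numbers. Different values of $r$ contribute different powers of $t$. Hence some
realisation is not herdable if and only if all the relations can be met.
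\end{proof}

\section{Sign herdability of undirected trees with $m$ leaders}\label{s4}

We now turn to the main result. The number $m$ of leaders is part of the input.

\begin{theorem}\label{thm:trees}
Deciding sign herdability is $\AR$-complete for damped undirected trees, and also
for loopless undirected trees. In both cases one may assume that every node has at
most four neighbours.
\end{theorem}

We work with damped trees until the last step of the proof. A \emph{measure} is a
finite real combination of Dirac masses on $\R$. Its \emph{atoms} are the points
with a nonzero coefficient, and they are called positive or negative according to
the sign of the coefficient. Its \emph{mass} is the sum of the coefficients. For a
polynomial $p$ in the indeterminate $\lambda$, the measure $p\mu$ is obtained by
multiplying each coefficient of $\mu$ by the value of $p$ at that point.

Let $A$ be symmetric. Write a vector $\by$ as a sum of eigenvectors for distinct
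eigenvalues. Let $\mu_v$ be the measure whose coefficient at each of these
eigenvalues is the $v$-th entry of the corresponding eigenvector. Then $\mu_v$ has
mass $[\by]_v$, and
\begin{equation}\label{eq:node}
\lambda\,\mu_v=\sum_u[A]_{vu}\,\mu_u\qquad\text{for every node }v .
\end{equation}
Conversely, if measures with mass vector $\by$ satisfy \eqref{eq:node}, then
$\int\lambda^k\,d\mu_v=[A^k\by]_v$ for all $k$. Call a family $(\mu_v)$
\emph{admissible} if it satisfies \eqref{eq:node}, all its masses are nonnegative,
and $\mu_\ell=0$ for every leader $\ell$. A measure is zero exactly when all its
moments are. So, by Proposition~\ref{prop:obstruction}, \emph{$(A,B)$ is not
herdable if and only if it has a nonzero admissible family}.

The tree will be assembled from two components. A \emph{block of order} $k\ge1$ is a
path
\[
s_1,\ s_2,\ \dots,\ s_k,\ \ell,\ t_k,\ \dots,\ t_2,\ t_1
\]
whose only leader is $\ell$ and whose only negative edge is the one incident to
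$t_1$. The node $s_1$ is its \emph{port}, and $\mu_{s_1}$ is its \emph{port measure}.
Every edge leaving a block will join some $s_j$ to a leader. Since leaders carry the
zero measure, such edges do not affect equations \eqref{eq:node} at the nodes of the
block. The facts (J1)--(J3) used below are recalled in the Appendix.

\begin{proposition}\label{prop:block}
In an admissible family, either all the measures of a block of order $k$ vanish, or
its port measure $\omega$ is positive and has exactly $k$ atoms. In the second case,
let $\pi_j$ be the monic orthogonal polynomials of $\omega$. Then $\mu_{s_{j+1}}$ is
a positive multiple of $\pi_j\omega$ for $j\in[0,k-1]$, and the zero of $\pi_1$ is
the diagonal entry of $A$ at the port.

Conversely, every positive measure with $k$ atoms is the port measure for some choice
of weights and measures on the block that satisfies the admissibility conditions at
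all its nodes.
\end{proposition}

\begin{proof}
Let $J:=A[\{s_1,\dots,s_k\}]$, with off-diagonal entries $w_1,\dots,w_{k-1}>0$ and
polynomials $\pi_j$ as in \eqref{eq:rec}. The equations at $s_1,\dots,s_k$ are
equivalent to
\begin{equation}\label{eq:string}
\mu_{s_{j+1}}=\frac{\pi_j\,\mu_{s_1}}{w_1\cdots w_j}\quad(j<k),\qquad
\pi_k\,\mu_{s_1}=0 .
\end{equation}
The equation at $\ell$ is $w\mu_{s_k}+w'\mu_{t_k}=0$, where $w,w'>0$ if $k\ge2$. We
claim that the masses satisfy
\begin{equation}\label{eq:vanish}
[\by]_{s_j}=[\by]_{t_j}=0,\qquad 2\le j\le k .
\end{equation}
Let $j\ge2$, and assume the claim for all larger indices. Then the moment of order
$k-j$ of $\mu_{s_k}$ is $w_j\cdots w_{k-1}[\by]_{s_j}$. Likewise, that of $\mu_{t_k}$
is a positive multiple of $[\by]_{t_j}$. Both masses are nonnegative, so the equation
at $\ell$ forces both to vanish. This proves \eqref{eq:vanish}. We note for later use
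that the signs of the masses at $s_1$ and $t_1$ played no role.

By \eqref{eq:string} and \eqref{eq:vanish}, $\mu_{s_1}$ is supported on the $k$ zeros
of $\pi_k$ and annihilates $\pi_1,\dots,\pi_{k-1}$. The polynomials
$\pi_0,\dots,\pi_{k-1}$ span all functions on these zeros. Hence
$\mu_{s_1}=[\by]_{s_1}\omega_J$, with $\omega_J$ as in (J2). If $[\by]_{s_1}>0$ we are
in the second case. Otherwise all $\mu_{s_j}$ vanish, and the equations at
$\ell,t_k,\dots,t_2$ show in turn that all $\mu_{t_j}$ vanish.

For the converse, choose $J$ by (J3) and define the $\mu_{s_j}$ by \eqref{eq:string}.
Give the edge $\{s_k,\ell\}$ weight $1$. Give the second half of the block the mirror
image of the weights of the first half, with the sign of the last edge reversed.
Finally set $\mu_{t_1}:=\mu_{s_1}$ and $\mu_{t_j}:=-\mu_{s_j}$ for $j\ge2$. All the
equations hold. The masses are positive at $s_1$ and $t_1$, and zero elsewhere.
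\end{proof}

The second component attaches two new blocks to an existing \emph{parent} block of
order $k$. Let $j\ge0$, $\varepsilon\in\{+,-\}$ and $1\le r<k-j$. A \emph{junction of
type} $(j,\varepsilon,r)$ is a new leader with three neighbours:
\begin{itemize}
\item the node $s_{j+1}$ of the parent, through an edge of sign $\varepsilon$;
\item the port of a new \emph{main} block of order $k-j$, through a positive edge;
\item the port of a new \emph{auxiliary} block of order $r$, through a negative edge.
\end{itemize}
Let $\omega,\varphi,\psi$ be the port measures of these three blocks. By
Proposition~\ref{prop:block}, the equation at the junction is
\begin{equation}\label{eq:junction}
\varepsilon c\,\pi_j\omega+c'\varphi=c''\psi ,
\end{equation}
where $c,c',c''>0$ can be set freely through the three edge weights. Nonzero measures
$\varphi$ and $\psi$ have different numbers of atoms. Therefore
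\begin{equation}\label{eq:zero}
\omega=0\quad\Longrightarrow\quad\varphi=\psi=0 .
\end{equation}

We use junctions in two ways. A \emph{copy} of a block of order $k\ge2$ consists of a
junction of type $(0,-,k-1)$, followed by a second one attached to the main block of
the first. Its \emph{output} is the main block of the second junction. For
$j,p,q\ge1$ with $p+q=k-j$, a \emph{test} $(j;p,q)$ consists of two junctions attached
to the same parent, of types $(j,+,p)$ and $(j,-,q)$. Its \emph{output} is the main
block of the first.

In the next statements the parent has a nonzero port measure $\omega$. We say that an
attached part \emph{can be completed} if its weights and measures can be chosen so
that the admissibility conditions hold at all its nodes.

\begin{proposition}\label{prop:copytest}
\leavevmode
\begin{itemize}
\item[a)] The port measures of the output in the completions of a copy are exactly the
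positive measures with the same atoms as $\omega$.
\item[b)] A test $(j;p,q)$ can be completed if and only if $\pi_j\omega$ has exactly $p$
positive and $q$ negative atoms. In that case all the zeros of $\pi_j$ are atoms of
$\omega$, and in every completion the port measure of the output has the same atoms as
$\pi_j\omega$.
\end{itemize}
\end{proposition}

\begin{proof}
a) For type $(0,-,k-1)$, equation \eqref{eq:junction} reads
$c'\varphi=c\omega+c''\psi$. So every atom of $\omega$ is an atom of $\varphi$. Since
$\varphi$ has at most $k$ atoms, it has no others.

Conversely, let $\varphi$ be positive with the same atoms as $\omega$. If the ratio
$\varphi/\omega$ of the coefficients attains its minimum $c$ at just one atom, then
$\psi:=\varphi-c\omega$ is positive with $k-1$ atoms, and the junction can be
completed. Given a target $\omega'$, choose $\varphi$ generically, so that both
$\varphi/\omega$ and $\omega'/\varphi$ take $k$ distinct values. Then both junctions
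can be completed.

b) The measure $\nu:=\pi_j\omega$ has at least $k-j=p+q$ atoms, with equality only if
all the zeros of $\pi_j$ are atoms of $\omega$. In a completion, \eqref{eq:junction}
shows that each positive atom of $\varepsilon\nu$ is an atom of $\psi$. So $\nu$ has at
most $p$ positive and at most $q$ negative atoms, and both bounds are attained. In each
junction, the atoms of $\psi$ are then exactly the positive atoms of $\varepsilon\nu$.
Hence $c'\varphi=c''\psi-\varepsilon c\nu$ is supported on the atoms of $\nu$. It is
nonzero, because $\varepsilon\nu$ has a negative atom. So $\varphi$ has $k-j$ atoms,
which are all those of $\nu$.

Conversely, if the counts are $p$ and $q$, take $\varphi:=|\nu|$ and
$\psi:=|\nu|+\varepsilon\nu$ in each junction.
\end{proof}

These operations let us discard a specified atom, and impose an equation on the atoms
that remain. For five increasing real numbers, the \emph{five-point constraint}
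requires the first and the last of their four consecutive gaps to be equal. For six
increasing real numbers with consecutive gaps $g_1,\dots,g_5$, the \emph{six-point
constraint} is
\begin{equation}\label{eq:cubic}
g_1g_3\,(g_2+g_3+g_4+g_5)=g_2g_4\,(g_5-g_1).
\end{equation}

\begin{proposition}\label{prop:ops}
Let the port measure of the parent have atoms $\lambda_1<\dots<\lambda_k$.
\begin{itemize}
\item[a)] \emph{(Deletion.)} Let $i\in[2,k-1]$. Attach a copy, and attach the test
$(1;k-i,i-1)$ to its output. This part can always be completed. In every completion,
the port measure of the output of the test has exactly the atoms $\lambda_h$, $h\ne i$,
and $\lambda_i$ is a diagonal entry of $A$.
\item[b)] \emph{(Verification.)} Let $k\in\{7,8\}$. Attach a copy, and attach to its
output the tests
\begin{equation}\label{eq:tests}
(1;k-4,3),\qquad(2;4,k-6),\qquad(3;k-5,2).
\end{equation}
This part can be completed if and only if $\lambda_2,\dots,\lambda_{k-1}$ satisfy the
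five-point constraint (for $k=7$) or the six-point constraint (for $k=8$).
\end{itemize}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:copytest}, the copy replaces the port measure with an
arbitrary positive measure on the same atoms. In a), the test can be completed exactly
when the zero of $\pi_1$, which is the mean of this measure, equals $\lambda_i$. This
can be arranged because $\lambda_1<\lambda_i<\lambda_k$. The other assertions follow
from Propositions~\ref{prop:copytest} and~\ref{prop:block}. Part b) follows from
Proposition~\ref{prop:copytest} and Lemma~\ref{lem:relation} in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
By Lemma~\ref{lem:spacing} in the Appendix, a positive system can be converted in
polynomial time into an equivalent list of $M$ five-point and six-point constraints on
unknowns $\lambda_1<\dots<\lambda_K$. No constraint involves $\lambda_1$ or $\lambda_K$.

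\smallskip\noindent\emph{The damped tree $\cT$.}
Start with a block $\mathcal B_1$ of order $K$. For $h\in[1,M-1]$, let
$\mathcal B_{h+1}$ be the output of a copy attached to $\mathcal B_h$. To each
$\mathcal B_h$ attach a chain of deletions, each starting from the output of the
previous one. The chain removes one at a time all the unknowns other than $\lambda_1$,
$\lambda_K$ and those of the $h$-th constraint. At each step the position of the
unknown to be removed is known, since the unknowns are ordered. At the end of the chain
attach a verification.

The result is a tree with $O(MK^2)$ nodes. A leader has at most three neighbours. A port
has one neighbour in its block and is adjacent to at most three junctions. Any other
follower has at most two neighbours in its block and carries at most one test. So no
node has more than four neighbours.

Suppose that some realisation of $\cT$ has a nonzero admissible family. The port measure
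of $\mathcal B_1$ is nonzero, since otherwise \eqref{eq:zero} and
Proposition~\ref{prop:block} would make every block vanish. Let
$\lambda_1<\dots<\lambda_K$ be its atoms. By Proposition~\ref{prop:copytest}, these are
the atoms at the port of every $\mathcal B_h$. By Proposition~\ref{prop:ops}, they
satisfy every constraint.

Conversely, given a solution, assign to $\mathcal B_1$ any positive port measure with
atoms $\lambda_1,\dots,\lambda_K$. Complete the parts in the order in which they were
attached. Completing a part does not affect the equations at earlier nodes, so we obtain
a realisation with a nonzero admissible family. Thus $\cT$ is sign herdable if and only
if the positive system has no solution.

\smallskip\noindent\emph{The loopless tree $\cT^\circ$.}
Remove the self-loops of $\cT$. Subdivide each edge between two followers by a new node.
In each block, of order $k$ say, attach one new leaf to $s_k$ and one to $t_k$. All new
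edges are positive, except that in each block of order at least $2$ the new edge at $t_1$
is negative. No node has more than four neighbours, because $s_k$ is adjacent to a
junction only when $k=1$, and then to just one.

Let $X$ be the set of followers of $\cT$, and $Y$ the set of new nodes. No two leaders
are adjacent. In the order $\cL,X,Y$, a realisation $A^\circ$ of $\cT^\circ$ therefore
has the form below, and it determines a realisation $A$ of $\cT$:
\begin{equation}\label{eq:square}
A^\circ=\begin{bmatrix}0&C&0\\ C^\top&0&N\\ 0&N^\top&0\end{bmatrix},\qquad
A=\begin{bmatrix}0&C\\ C^\top&NN^\top\end{bmatrix}.
\end{equation}
Here $N$ is a direct sum of square lower bidiagonal matrices with nonzero diagonal, one
for each path $s_1,\dots,s_k$ or $t_1,\dots,t_k$. In particular, $N$ is nonsingular.

Obstructions vanish on $\cL$. For a vector $\by$ that vanishes on $\cL$, induction on $i$
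shows that all the vectors $A^i\by$ vanish on $\cL$ if and only if $C\,A[X]^i\,\by_X=0$
for all $i$; compare \cite[Proposition~16]{DPV}. Separating even and odd powers, the
corresponding condition for $A^\circ$ is
\begin{equation}\label{eq:parity}
C(NN^\top)^i\,\by_X=0\quad\text{and}\quad C(NN^\top)^iN\by_Y=0
\qquad\text{for all }i\ge0 .
\end{equation}

Let $\by$ be an obstruction for $A^\circ$. If $\by_X\neq0$, then $\by_X$ gives an
obstruction for $A$. Otherwise $\by':=N\by_Y$ is nonzero. Extend $\by'$ by zero on $\cL$.
By \eqref{eq:parity}, the measures associated with $A$ and $\by'$ vanish at the leaders.
The entries of $\by'$ are nonnegative, except possibly at the nodes $t_1$ of the blocks of
order at least $2$. So the proof of \eqref{eq:vanish} applies, and $\by'$ vanishes at
$s_j$ and $t_j$ for $j\ge2$. In a block of order at least $2$, every new node is adjacent
to one of these nodes, and all new edges at these nodes are positive. Hence $\by_Y$
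vanishes on such a block, and $[\by']_{t_1}=0$ there. So $\by'\ge0$, and $\by'$ is an
obstruction for $A$.

Conversely, let a realisation $A$ of $\cT$ have an obstruction. After adding a multiple of
$I$, we may assume that $A[X]$ is positive definite. It is a direct sum of tridiagonal
matrices. Their Cholesky factors are lower bidiagonal, with positive diagonal and with
subdiagonal signs equal to the signs of the edges. Reverse the sign of the first column of
the factor of each path $t_1,\dots,t_k$ with $k\ge2$. This gives a matrix $N$ with the sign
pattern required by $\cT^\circ$ and with $NN^\top=A[X]$. Take $C:=A[\cL,X]$. By
\eqref{eq:parity}, the obstruction for $A$, extended by zero on $Y$, is an obstruction for
$A^\circ$.

Hence $\cT^\circ$ is sign herdable if and only if $\cT$ is.
\end{proof}

\begin{remark}
Theorem~\ref{thm:trees} excludes more than fast algorithms. Suppose that sign herdability of
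trees always had a short, efficiently checkable certificate, such as a forcing sequence.
Then $\mathrm{NP}=\mathrm{coNP}$. If its failure always had one, such as an efficiently
recognisable forbidden subgraph, then $\mathrm{NP}=\ER$.
\end{remark}

\begin{remark}
The symmetry of the weights is not essential. A matrix on a tree with $[A]_{uv}[A]_{vu}>0$
on every edge is similar to a symmetric one through a positive diagonal matrix. Such a
similarity preserves the positive orthant and the image of $B$, and hence herdability. So
Theorem~\ref{thm:trees} also holds if the two directions of an edge have the same sign but
independent magnitudes.
\end{remark}

The construction also shows that examining all rational weights need not settle the question.

\begin{corollary}
There is a loopless undirected signed tree, with a set of leaders, that is herdable for all
rational weights but is not sign herdable. The same is true for damped trees.
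\end{corollary}

\begin{proof}
Apply the construction to the positive system $u+u=z$, $x\cdot x=zu$. It is solvable, so
neither $\cT$ nor $\cT^\circ$ is sign herdable. Suppose that one of them has a rational
realisation that is not herdable. By \eqref{eq:square} and the argument following it, $\cT$
has one, say $A$. The atoms at the port of $\mathcal B_1$ then solve the constraints. By
Lemma~\ref{lem:spacing}, $x$ and $u$ are differences of atoms, and each of these atoms is
deleted in some chain. By Proposition~\ref{prop:ops}~a), these atoms are diagonal entries of
$A$. So $x/u$ is rational, whereas $x/u=\sqrt2$.
\end{proof}

\section{Conclusions}\label{s5}

For damped networks with a single leader, sign herdability is characterised by the signs
between consecutive distance layers, whatever the topology. If either hypothesis is removed,
the problem becomes $\AR$-complete. This happens on structurally balanced acyclic directed
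graphs when damping is removed, and on undirected trees of bounded degree when the number of
leaders is unrestricted. Two cases are not settled here: loopless \emph{undirected} networks
with a single leader, including trees, and damped networks with a fixed number $m\ge2$ of
leaders.

\section*{Appendix}

We begin with the two algebraic steps of the reductions.

\begin{lemma}\label{lem:positive}
Deciding whether a positive system \eqref{eq:positive} is solvable is $\ER$-hard.
\end{lemma}

\begin{proof}
Start from a system of equations of degree at most two with integer coefficients. Write each
unknown as the difference of two positive unknowns. In each equation, move the terms with
negative coefficients to the other side, and add $2$ to both sides. Each side can now be
computed from the unknowns and the constant $1$ by polynomially many additions and
multiplications, using the binary expansions of the coefficients. Introduce a new unknown for
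the result of each operation, with the same unknown for the final results of the two sides.
All these results are positive.

Finally, replace the constant $1$ with a new unknown $u$, and each equation $xy=z$ with $xy=zu$.
The new system is homogeneous, so each of its solutions can be scaled to have $u=1$. Hence it
is solvable if and only if the original system is.
\end{proof}

\begin{lemma}\label{lem:spacing}
From a positive system one can construct in polynomial time a list of five-point and six-point
constraints on unknowns $\lambda_1<\dots<\lambda_K$, none involving $\lambda_1$ or $\lambda_K$,
with the following properties. Each unknown of the positive system is represented by a gap
$\lambda_{i+1}-\lambda_i$. The solutions of the positive system are exactly the values of these
gaps at the solutions of the constraints. If at least two unknowns occur in the system, each
endpoint of such a gap is absent from some constraint.
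\end{lemma}

\begin{proof}
For $(g_1,\dots,g_5)=(a,e,e,x,y)$ with $e>0$, equation \eqref{eq:cubic} becomes
$a(2e+2x+y)=xy$. Replace each equation $xy=zu$ with
\[
a(2e+2x+y)=xy,\qquad a(2e'+2z+u)=zu,\qquad 2e+2x+y=2e'+2z+u,
\]
where $a,e,e'$ are new positive unknowns. These equations imply $xy=zu$. Conversely, if $xy=zu$,
choose a large common value $U$ for the two sides of the third equation. This determines
$e,e'>0$, and we set $a:=xy/U$. The third equation can be written with additions and further
unknowns. So we may assume that each equation is either an addition or an instance of
\eqref{eq:cubic}.

List the $\lambda_i$ in groups of consecutive points: a group of two for each unknown, of three
for each addition, and of six for each instance of \eqref{eq:cubic}. Place a spare point between
any two consecutive groups, and one at each end of the list. An unknown is represented by the gap
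of its group.

Two segments in different groups can be required to have equal length, by the five-point
constraint on their four endpoints and a spare point between the two groups. For $x+y=z$, with
group $\lambda_i<\lambda_{i+1}<\lambda_{i+2}$, require in this way that
$\lambda_{i+1}-\lambda_i$, $\lambda_{i+2}-\lambda_{i+1}$ and $\lambda_{i+2}-\lambda_i$ equal the
gaps representing $x$, $y$ and $z$. For an instance of \eqref{eq:cubic}, require the five gaps of
its group to equal the gaps representing its five unknowns, and impose the six-point constraint on
the group.

A solution of the constraints solves the equations. A solution of the equations prescribes positive
gaps inside each group, and the groups can be placed one after another on the line. Lastly, the
points representing one unknown do not occur in the constraints that involve the group of another
unknown.
\end{proof}

The next lemma is the core of Theorem~\ref{thm:layers}. It uses the layers $\cF_k$ and the vectors
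$\bb_k$ of \eqref{eq:b}, which do not depend on the diagonal of $A$.

\begin{lemma}\label{lem:diagonal}
Fix the off-diagonal entries of $A$, and assume that every node can be reached from node $1$.
Suppose that $\bb_0,\dots,\bb_d$ have no zero entries, that $\cF_{d+1}\ne\emptyset$, and that
$\bb_{d+1}$ is zero or has entries of both signs. Then the diagonal of $A$ can be chosen so that
$(A,\be_1)$ is not herdable.
\end{lemma}

\begin{proof}
Let $\cN_k:=\bigcup_{j\ge k}\cF_j$, and let $\hat\bb_k\in\R^{\cN_k}$ be $\bb_k$ extended by zeros.
By the assumption on $\bb_{d+1}$, there is $\mathbf v\gg0$ in $\R^{\cN_{d+1}}$ with
$\mathbf v^\top\hat\bb_{d+1}=0$. For $k\in[0,d]$ set $C_k:=A[\cN_{k+1},\cF_k]$. The nonzero rows of
$C_k$ are indexed by nodes of $\cF_{k+1}$, and $C_k\bb_k=\hat\bb_{k+1}$.

Let $Z=(Z_0,\dots,Z_d)$ range over the compact convex set $\mathcal Z$ of tuples of matrices
$Z_k\in\R^{\cF_k\times\cN_{k+1}}$ of spectral norm at most $1$. Define
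\[
M_0:=A,\qquad M_{k+1}:=A[\cN_{k+1}]+C_kZ_k .
\]
The matrices $M_k$ and $A[\cN_k]$ differ only in the rows indexed by $\cF_k$. So, for $k\in[0,d]$,
\[
M_k=\begin{bmatrix}P_k&Q_k\\ C_k&A[\cN_{k+1}]\end{bmatrix}
\]
for suitable $P_k$ and $Q_k$. Given $Z$ and numbers
$\kappa_0>\dots>\kappa_d>\kappa_{d+1}:=0$, define the diagonal of $A$ by
\begin{equation}\label{eq:diag}
P_k\bb_k-Z_k\hat\bb_{k+1}=\kappa_k\bb_k\quad(k\in[0,d]),\qquad
\mathbf v^\top M_{d+1}=0 .
\end{equation}
Each scalar equation in \eqref{eq:diag} contains exactly one diagonal entry of $A$, with a nonzero
coefficient, so the definition is well posed. The diagonal entries on $\cF_k$, $k\le d$, equal
$\kappa_k$ plus an affine function of $Z$. Those on $\cN_{d+1}$ are affine functions of $Z$. None of
these affine functions depends on the $\kappa_j$. Hence there is $\Gamma>0$, independent of the
$\kappa_j$, such that on $\mathcal Z$
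\[
\|P_k-\kappa_kI\|\le\Gamma,\qquad\|Q_k\|\le\Gamma,\qquad
\|M_{k+1}\|\le\Gamma+\kappa_{k+1}.
\]
Choose $\kappa_k:=\kappa_{k+1}+3\Gamma$. Then the continuous map with components
\[
Z\longmapsto\frac1{\kappa_k}\Bigl(Z_kM_{k+1}-Q_k-(P_k-\kappa_kI)Z_k\Bigr),
\qquad k\in[0,d],
\]
sends $\mathcal Z$ into itself. By Brouwer's theorem it has a fixed point, at which
$P_kZ_k+Q_k=Z_kM_{k+1}$. Set $S_k:=\begin{bmatrix}Z_k\\ I\end{bmatrix}$. The last identity and
\eqref{eq:diag} give
\[
M_kS_k=S_kM_{k+1},\qquad M_k\hat\bb_k=\kappa_k\hat\bb_k+S_k\hat\bb_{k+1}.
\]

Define $W_{d+1}:=\mathbf v^\perp$ and $W_k:=\R\,\hat\bb_k+S_kW_{k+1}$. By descending induction, $W_k$
contains $\hat\bb_k$, is $M_k$-invariant, and consists of vectors whose restriction to $\cN_{d+1}$ is
orthogonal to $\mathbf v$. In particular, $W_0$ contains all the vectors $A^i\be_1$. So $\mathbf v$,
extended by zeros, is an obstruction.
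\end{proof}

Finally, we recall three classical facts \cite{dBG,Chihara}. Let $J$ be a $k\times k$ symmetric
tridiagonal matrix with diagonal entries $a_1,\dots,a_k$ and off-diagonal entries
$w_1,\dots,w_{k-1}>0$. Define
\begin{equation}\label{eq:rec}
\pi_0:=1,\qquad\pi_1:=\lambda-a_1,\qquad
\pi_j:=(\lambda-a_j)\pi_{j-1}-w_{j-1}^2\pi_{j-2}\quad(2\le j\le k).
\end{equation}
\begin{itemize}
\item[(J1)] The zeros of each $\pi_j$ are real and simple, and those of consecutive polynomials
strictly interlace.
\item[(J2)] There is a positive measure $\omega_J$ of mass one, whose atoms are the $k$ zeros of
$\pi_k$, for which $\pi_0,\dots,\pi_{k-1}$ are the monic orthogonal polynomials.
\item[(J3)] Every positive measure of mass one with $k$ atoms equals $\omega_J$ for some such $J$.
\end{itemize}

\begin{lemma}\label{lem:relation}
Let $k\in\{7,8\}$ and $\lambda_1<\dots<\lambda_k$. The following are equivalent.
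\begin{itemize}
\item[a)] There is a positive measure $\omega$ with these atoms such that, for each triple $(j;p,q)$ in
\eqref{eq:tests}, the measure $\pi_j\omega$ has exactly $p$ positive and $q$ negative atoms. Here the
$\pi_j$ are the monic orthogonal polynomials of $\omega$.
\item[b)] The numbers $\lambda_2,\dots,\lambda_{k-1}$ satisfy the five-point constraint if $k=7$, and the
six-point constraint if $k=8$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume a). Denote by $\theta$ the zero of $\pi_1$, by $\alpha<\beta$ the zeros of $\pi_2$, and by
$\tau_1<\tau_2<\tau_3$ those of $\pi_3$. They are all atoms, because $p+q=k-j$ in each triple. By (J1),
\[
\lambda_1<\tau_1<\alpha<\theta<\beta<\tau_3<\lambda_k,\qquad\alpha<\tau_2<\beta .
\]
The first count gives $\theta=\lambda_4$, and hence $\tau_1=\lambda_2$ and $\alpha=\lambda_3$. The second
says that $k-6$ atoms lie strictly between $\alpha$ and $\beta$. So $\beta=\lambda_{k-2}$, and hence
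$\tau_3=\lambda_{k-1}$. The negative atoms of $\pi_3\omega$ are $\lambda_1$ and the atoms strictly between
$\tau_2$ and $\tau_3$, so the third count gives $\tau_2=\lambda_{k-3}$. In summary,
\begin{equation}\label{eq:zeros}
(\tau_1,\alpha,\theta,\tau_2,\beta,\tau_3)=
(\lambda_2,\lambda_3,\lambda_4,\lambda_{k-3},\lambda_{k-2},\lambda_{k-1}).
\end{equation}
Conversely, \eqref{eq:zeros} implies the three counts.

Let $g_1,\dots,g_5$ be the consecutive differences in the list \eqref{eq:zeros}, and let
$G:=g_2+g_3+g_4$. They are all positive, except that $g_3=0$ if $k=7$. Evaluating \eqref{eq:rec} for $j=3$
at the zeros of $\pi_2$ gives
\begin{equation}\label{eq:ratio}
\frac{\pi_3(\alpha)}{\pi_1(\alpha)}=\frac{\pi_3(\beta)}{\pi_1(\beta)},
\end{equation}
that is,
\[
g_1(G+g_5)(g_2+g_3)(g_3+g_4)=g_2g_4g_5\,(g_1+G).
\]
Since $(g_2+g_3)(g_3+g_4)=g_2g_4+g_3G$, this is equivalent to \eqref{eq:cubic}. For $k=7$ it reduces to
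$g_1=g_5$, which is the five-point constraint. So b) holds.

Now assume b), and \emph{define} monic polynomials $\pi_1,\pi_2,\pi_3$ by the zeros \eqref{eq:zeros}. By the
same computation, \eqref{eq:ratio} holds. Its two sides are negative, say equal to $-w_2^2$, so $\pi_2$ divides
$\pi_3+w_2^2\pi_1$. Also $\pi_2(\theta)$ is negative, say equal to $-w_1^2$, so $\pi_1$ divides $\pi_2+w_1^2$.
Hence these polynomials satisfy \eqref{eq:rec} for some $3\times3$ matrix $J$. By (J2), the positive measure
$\omega_J$ has atoms $\tau_1,\tau_2,\tau_3$, and
\begin{equation}\label{eq:orth}
\int\lambda^i\pi_j\,d\omega_J=0,\qquad0\le i<j\le3 .
\end{equation}

It remains to add the other atoms without changing the moments of order at most five. For
$\xi\in\{\alpha,\theta\}\setminus\{\tau_2\}$, consider the seven points
\[
\lambda_1<\tau_1<\xi<\tau_2<\beta<\tau_3<\lambda_k .
\]
Let $\sigma_\xi$ be the measure with coefficient $\prod_{z'\ne z}(z-z')^{-1}$ at each of these points $z$, the
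product being over the other six. It represents a sixth-order divided difference, so it annihilates all
polynomials of degree at most five. Its coefficients alternate in sign, and are positive at $\lambda_1$, $\xi$,
$\beta$ and $\lambda_k$. For small $\delta>0$, the measure
\[
\omega:=\omega_J+\delta\sum_\xi\sigma_\xi
\]
is therefore positive, has exactly the atoms $\lambda_1,\dots,\lambda_k$, and satisfies \eqref{eq:orth} in place
of $\omega_J$. So $\pi_1,\pi_2,\pi_3$ are its monic orthogonal polynomials, and a) holds.
\end{proof}

\end{document}
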